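\documentclass[11pt]{article}
\usepackage[margin=2.7cm,nohead]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\PC}{\mathcal{P}_{\mathcal{C}}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{A subgradient method with arbitrarily small non-monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a projected subgradient method whose line search lets a convex objective increase by at most a prescribed tolerance $\gamma_k$ at iteration $k$. The known guarantee for such a method, due to Ferreira, Grapiglia, Santos and Souza, requires $\sum_k\gamma_k=+\infty$. With a two-sided line search we prove convergence for every sequence of positive tolerances, however fast it decreases. The number of iterations needed for a fixed accuracy is polylogarithmic, instead of linear, in the inverse of the tolerance. An example shows that zero tolerances do not suffice and that a logarithmic dependence is unavoidable.
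\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
The subgradient method dates from the 1960s, see \cite{Polyak,Shor}, and is still widely used because an iteration needs only one subgradient and one projection. It is not a descent method. The opposite of a subgradient may point uphill, and even steepest descent with exact line search can converge to a point that is not optimal \cite{Wolfe}. Conjugate subgradient and bundle methods restore descent by combining several subgradients into a new direction \cite{Kiwiel,Wolfe}. If the direction is kept, some increase of the objective has to be tolerated, and it is natural to ask how much.

Ferreira, Grapiglia, Santos and Souza \cite{FGSS} minimize a convex function $f$ with bounded subgradients over a closed convex set $\cC$ by the iteration $x_{k+1}=\PC(x_k-t_ks_k)$, where $s_k\in\partial f(x_k)$. Given $\rho\in(1/2,1)$ and non-increasing tolerances $\gamma_k>0$, they find $t_k$ by backtracking so that
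\begin{equation}\label{eq:armijo}
f(x_{k+1})\le f(x_k)-\rho t_k\|s_k\|^2+\gamma_k .
\end{equation}
Their main theorem (Theorem~3.7 in the arXiv version) states that, for a solution $x^*$,
\begin{equation}\label{eq:old}
\Delta_N:=\min_{1\le k\le N}f(x_k)-f(x^*)\le c\,\frac{\|x_1-x^*\|^2+\sum_{k=1}^N\gamma_k^2}{\sum_{k=1}^N\gamma_{k+1}},
\end{equation}
where $c$ depends on the Lipschitz constant and on the line search parameters. This bound tends to zero only if the total permitted increase $\sum_k\gamma_k$ is infinite, whereas summable tolerances are standard in smooth optimization \cite{GS,LF}. Related methods do not close this gap. The one in \cite{KKO} takes the step $1/k$ when its test fails, so it does not respect the tolerance. The analysis in \cite{ACPT} concerns upper-$C^2$ functions, and a convex function of that class is differentiable. The sharp results of \cite{BCCP,KS,ZG} concern the last iterate under prefixed steps, with no constraint on the increase at each iteration. To our knowledge, \eqref{eq:old} is still the best guarantee for a subgradient method that respects prescribed tolerances.

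We propose a line search which ensures
\begin{equation}\label{eq:tol}
f(x_{k+1})\le f(x_k)+\gamma_k,\qquad \forall k\in\N,
\end{equation}
and which improves this theorem in two ways. First, the iterates converge to a solution, whenever one exists, for \emph{every} positive sequence $(\gamma_k)_{k\in\N}$ and without global Lipschitz continuity (Theorem~\ref{th:conv}). Thus the sum of all increases of $f$ can be made as small as desired. Second, a bound of the form \eqref{eq:old} is retained, and it is complemented by a bound with a much weaker dependence on the tolerances (Theorem~\ref{th:main}). For $\gamma_k=k^{-p}$ in $\R^n$ the rates compare as follows, where logarithmic factors are omitted from the last row.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lccc}\hline
 & $1/2<p<1$ & $p=1$ & $p>1$\\ \hline
Bound \eqref{eq:old} & $N^{-(1-p)}$ & $1/\ln N$ & does not tend to zero\\
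Theorem~\ref{th:rates} & $N^{-(1-p)-\frac{2p-1}{n+1}}$ & $N^{-\frac1{n+1}}$ & $N^{-\frac1{2n}}$\\ \hline
\end{tabular}
\end{center}
A rate independent of $n$ also holds for all these values of $p$. For $p=1/2$ we recover the known rates. The sufficient decrease term of \eqref{eq:armijo} is absent from \eqref{eq:tol}, and this is necessary: no rule satisfying \eqref{eq:armijo} can beat the order $1/\sum_{k\le N}\gamma_k$ in the worst case, even in the plane.

Section~\ref{sec:prel} collects notation and auxiliary facts. Section~\ref{sec:method} contains the method, its convergence theorem and its iteration-complexity bounds. Section~\ref{sec:example} gives the lower bounds, and Section~\ref{sec:concl} closes the paper.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{sec:prel}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
We write $\N=\{1,2,\dots\}$, and $\PC$ is the Euclidean projection onto a non-empty closed convex set $\cC\subset\R^n$. The following facts are standard, see \cite{Beck}.

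\begin{proposition}\label{pr:basic}
A convex function $f:\R^n\to\R$ has a subgradient at every point. On each bounded set, $f$ is Lipschitz continuous and its subgradients are uniformly bounded. The map $\PC$ is $1$-Lipschitz.
\end{proposition}

We also use the basic property of quasi-Fej\'er sequences, see \cite{Combettes}.

\begin{lemma}\label{le:fejer}
Let $S\subset\R^n$ be non-empty and let $(\epsilon_k)_{k\in\N}$ be non-negative and summable. Suppose that $\|x_{k+1}-y\|^2\le\|x_k-y\|^2+\epsilon_k$ for all $y\in S$ and $k\in\N$. Then $(x_k)_{k\in\N}$ is bounded, and it converges to a point of $S$ if it has a cluster point in $S$.
\end{lemma}

The last lemma is a variant of the classical bounds on families of pairwise obtuse vectors \cite{Rankin}.

\begin{lemma}\label{le:obtuse}
Let $u\in\R^n$ be a unit vector and $\theta>0$. Suppose that $w_1,\dots,w_m\in\R^n$ satisfy $\|w_i\|\le1$ and $\langle w_i,u\rangle\ge\theta$ for all $i$, and $\langle w_h,w_i\rangle\le\theta^2/2$ for $h\ne i$. Then $m\le\min\{n,2/\theta^2\}$.
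\end{lemma}
\begin{proof}
From $m^2\theta^2\le\|\sum_iw_i\|^2\le m+m^2\theta^2/2$ we get $m\le2/\theta^2$. The vectors $v_i:=w_i-\langle w_i,u\rangle u$ lie in a space of dimension $n-1$, and $\langle v_h,v_i\rangle\le-\theta^2/2<0$ for $h\neq i$. If $m>n$, they are affinely dependent: there are $c_i$, not all zero, with $\sum_ic_i=0$ and $\sum_ic_iv_i=0$. Then $z:=\sum_{c_i>0}c_iv_i=\sum_{c_i<0}|c_i|v_i$, and both sums are non-empty. The inner product of the two sums gives $\|z\|^2<0$, which is impossible.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Subgradient method with two-sided non-monotone line search}\label{sec:method}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
Let $f:\R^n\to\R$ be convex and let $\cC\subset\R^n$ be non-empty, closed and convex. We consider the problem
\begin{equation}\label{eq:problem}
\min\{f(x):~x\in\cC\},
\end{equation}
with solution set $\Omega^*$ and optimal value $f^*\ge-\infty$. The method starts from prefixed step lengths $a_1,a_2,\dots$. When a step would violate \eqref{eq:tol}, only a part of it is taken, and the remaining length is carried over to the next iteration.

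\begin{algo}[Subgradient projection method with two-sided line search]\label{alg}\leavevmode
\begin{description}
\item[Step 0.] Take positive sequences $(\gamma_k)_{k\in\N}$ and $(a_j)_{j\in\N}$, and $x_1\in\cC$. Set $k=j=1$ and $r_1=a_1$.
\item[Step 1.] Take any $s_k\in\partial f(x_k)$, and stop if $s_k=0$. Define
\[
d_k:=-s_k/\|s_k\|,\qquad \varphi_k(t):=f\big(\PC(x_k+td_k)\big)-f(x_k).
\]
\item[Step 2.] If $\varphi_k(r_k)\le\gamma_k$, set $\alpha_k:=r_k$, $r_{k+1}:=a_{j+1}$ and $j\leftarrow j+1$ (\emph{full step}). Otherwise, find by bisection $\alpha_k\in(0,r_k)$ such that
\begin{equation}\label{eq:ls}
\gamma_k/2\le\varphi_k(\alpha_k)\le\gamma_k,
\end{equation}
and set $r_{k+1}:=r_k-\alpha_k$ (\emph{short step}).
\item[Step 3.] Set $x_{k+1}:=\PC(x_k+\alpha_kd_k)$ and $k\leftarrow k+1$, and return to Step~1.
\end{description}
\end{algo}

\begin{remark}
The tolerances $\gamma_k$ play the same role as in \cite{FGSS}, normalized directions go back to Shor \cite{Shor}, and two-sided tests to Goldstein \cite{Goldstein}. The essential point here is the lower bound in \eqref{eq:ls}: a short step must go uphill, even if a decrease is available along $d_k$. We will see that this prevents the step lengths from collapsing.
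\end{remark}

We first check that Step~2 can be carried out, and bound its cost.

\begin{lemma}\label{le:wd}
Algorithm~\ref{alg} is well defined, and its iterates belong to $\cC$ and satisfy \eqref{eq:tol}. If $f$ is $\ell$-Lipschitz on the closed ball with center $x_k$ and radius $r_k$, then the bisection in a short step tests at most $1+\log_2(2\ell r_k/\gamma_k)$ points.
\end{lemma}
\begin{proof}
The function $\varphi_k$ is $\ell$-Lipschitz on $[0,r_k]$, and $\varphi_k(0)=0$. Starting from $[0,r_k]$, and until a midpoint satisfies \eqref{eq:ls}, the bisection keeps an interval $[t',t'']$ with $\varphi_k(t')<\gamma_k/2$ and $\varphi_k(t'')>\gamma_k$. Such an interval is longer than $\gamma_k/(2\ell)$, which gives the count. The other claims are immediate.
\end{proof}

If the algorithm stops, then $x_k$ is a solution, so we assume from now on that it does not. \emph{Stage} $j$ is the set of iterations that begin with the counter equal to $j$. A finite stage $j$ consists of short steps, possibly none, followed by one full step. Its step lengths add up to $a_j$, and so their squares add up to at most $a_j^2$. Every iteration $k$ of stage $j$ has $k\ge j$, and $f(x_k)$ is strictly increasing as $k$ runs through a stage.

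The next inequality is the usual starting point for subgradient methods.

\begin{lemma}\label{le:classic}
For all $k\in\N$ and $y\in\cC$ we have $\|x_{k+1}-x_k\|\le\alpha_k$ and
\begin{equation}\label{eq:classic}
\|x_{k+1}-y\|^2\le\|x_k-y\|^2-2\alpha_k\frac{f(x_k)-f(y)}{\|s_k\|}+\alpha_k^2 .
\end{equation}
If step $k$ is short, then $\alpha_k\ge\gamma_k/(2\|s_{k+1}\|)$.
\end{lemma}
\begin{proof}
Since $\PC$ is $1$-Lipschitz, $\|x_{k+1}-y\|\le\|x_k+\alpha_kd_k-y\|$. The choice $y=x_k$ gives the first claim. Squaring and using $\langle s_k,x_k-y\rangle\ge f(x_k)-f(y)$ gives \eqref{eq:classic}. For a short step, $\gamma_k/2\le f(x_{k+1})-f(x_k)\le\langle s_{k+1},x_{k+1}-x_k\rangle\le\|s_{k+1}\|\alpha_k$.
\end{proof}

We now apply \eqref{eq:classic} with an earlier iterate in place of $y$, a device borrowed from last-iterate analysis \cite{SZ}. Within a stage it shows that average velocities over very different time scales cannot be well aligned.

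\begin{lemma}\label{le:key}
Let $k_0\le k$ belong to the same stage, and suppose that $\|s_i\|\le L$ for $k_0\le i\le k$. Define $T_k:=0$, $w_k:=d_k$ and
\[
T_i:=\alpha_i+\dots+\alpha_{k-1},\qquad w_i:=\frac{x_k-x_i}{T_i},\qquad k_0\le i<k .
\]
Then, for $k_0\le i\le k$, we have $\|w_i\|\le1$ and
\begin{equation}\label{eq:key1}
\langle w_i,y-x_k\rangle\ge\frac{f(x_i)-f(y)}{L}-T_i\qquad\text{for all $y\in\cC$ with } f(y)\le f(x_i).
\end{equation}
In particular,
\begin{equation}\label{eq:key2}
T_h\langle w_h,w_i\rangle\le T_i-\frac{f(x_i)-f(x_h)}{L},\qquad k_0\le h<i\le k .
\end{equation}
\end{lemma}
\begin{proof}
Lemma~\ref{le:classic} gives $\|w_i\|\le1$. For $i=k$, \eqref{eq:key1} follows from the subgradient inequality. Let $i<k$. We add \eqref{eq:classic} over the iterations $l=i,\dots,k-1$, using $f(x_l)\ge f(x_i)\ge f(y)$ and $\sum_l\alpha_l^2\le T_i^2$, and obtain
\[
\|x_k-y\|^2\le\|x_i-y\|^2-2T_i\frac{f(x_i)-f(y)}{L}+T_i^2 .
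\]
Since $x_i=x_k-T_iw_i$, we also have $\|x_i-y\|^2\le\|x_k-y\|^2+2T_i\langle w_i,y-x_k\rangle+T_i^2$. Adding the two inequalities and dividing by $2T_i$ proves \eqref{eq:key1}. The choice $y=x_h=x_k-T_hw_h$ gives \eqref{eq:key2}.
\end{proof}

The following consequence is the reason why no condition on the tolerances is needed.

\begin{lemma}\label{le:finite}
Every stage is finite.
\end{lemma}
\begin{proof}
Suppose that stage $j$ starts at $k_0$ and never ends. Then $\sum_{k\ge k_0}\alpha_k\le a_j$. Hence $(x_k)_{k\in\N}$ converges to some $\bar x$, and $\|s_k\|\le L$ for some $L$ and all $k$. The values $f(x_k)$, $k\ge k_0$, increase strictly to $f(\bar x)$. For $i\ge k_0$ put $\bar T_i:=\sum_{l\ge i}\alpha_l>0$ and $\bar w_i:=(\bar x-x_i)/\bar T_i$, so that $\|\bar w_i\|\le1$ and $\bar T_i\to0$. Letting $k\to\infty$ in \eqref{eq:key2} gives
\[
\bar T_h\langle\bar w_h,\bar w_i\rangle\le\bar T_i-\frac{f(x_i)-f(x_h)}{L},\qquad k_0\le h<i .
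\]
Take a subsequence of $(\bar w_i)$ with a limit $w$. Letting $i\to\infty$ along it, we find
\[
\bar T_h\langle\bar w_h,w\rangle\le-\frac{f(\bar x)-f(x_h)}{L}<0,\qquad\forall h\ge k_0 .
\]
Thus $w\ne0$ and $\langle\bar w_h,w\rangle<0$ for all $h\geq k_0$. Letting $h\to\infty$ along the same subsequence yields $\|w\|^2\le0$, a contradiction.
\end{proof}

To make this argument quantitative we define, for $\lambda>1$ and $\kappa>0$,
\begin{equation}\label{eq:M}
M(\lambda,\kappa):=\min\Big\{4\lambda^{1-1/n},\ \big(1+b\lceil\log_2\lambda\rceil\big)^{\min\{n,b\}-1}\Big\},\qquad\text{where } b:=\lceil8\kappa^2\rceil .
\end{equation}

\begin{lemma}\label{le:count}
Assume that $\Omega^*\ne\varnothing$, and let $\varepsilon,\gamma,\kappa,L>0$. Let $B=\{k_0,\dots,k_1\}$ be contained in one stage, with $\alpha_{k_0}+\dots+\alpha_{k_1-1}\le\varepsilon/(4L)$. Suppose that every $k\in B$ satisfies $\|s_k\|\le L$, $\gamma_k\ge\gamma$ and
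\begin{equation}\label{eq:far}
f(x_k)-f^*\ge\max\Big\{\varepsilon,\ \frac L\kappa\dist(x_k,\Omega^*)\Big\}.
\end{equation}
Then $|B|\le M(1+\varepsilon/\gamma,\kappa)$.
\end{lemma}
\begin{proof}
Put $\lambda:=1+\varepsilon/\gamma$, $\theta:=1/(2\kappa)$, and $\tau_i:=(2L/\gamma)(\alpha_{k_0}+\dots+\alpha_{i-1})$ for $i\in B$. The steps $k_0,\dots,k_1-1$ are short, so Lemma~\ref{le:classic} gives
\begin{equation}\label{eq:tau}
\tau_{i+1}-\tau_i\ge1\quad(k_0\le i<k_1),\qquad 0\le\tau_i\le\lambda-1\quad(i\in B).
\end{equation}
Fix any $k\in B$ and consider the corresponding $T_i$ and $w_i$ of Lemma~\ref{le:key}. Let $x^*$ be the point of $\Omega^*$ nearest to $x_k$, and let $u:=(x^*-x_k)/\|x^*-x_k\|$. We have $f(x_i)\ge f(x_k)-LT_i$ and $T_i\le\varepsilon/(4L)$. Therefore \eqref{eq:key1} and \eqref{eq:far} yield
\[
\langle w_i,x^*-x_k\rangle\ge\frac{f(x_k)-f^*}{L}-2T_i\ge\frac{f(x_k)-f^*}{2L}\ge\theta\|x^*-x_k\| .
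\]
Thus $\langle w_i,u\rangle\ge\theta$ for $k_0\le i\le k$. Moreover, \eqref{eq:ls} gives $f(x_i)-f(x_h)\ge(i-h)\gamma/2$ for $h<i$, so \eqref{eq:key2} implies
\begin{equation}\label{eq:angle}
\langle w_h,w_i\rangle\le\frac{(\tau_k-\tau_i)-(i-h)}{\tau_k-\tau_h},\qquad k_0\le h<i\le k .
\end{equation}
We prove the two bounds in \eqref{eq:M} separately.

\emph{First bound.} By \eqref{eq:tau}, $|B|\le\lambda$, which suffices if $\lambda\le4^n$. Otherwise put $\eta:=\lambda^{1/n}-2\ge\lambda^{1/n}/2$, and let $k$ minimize $\tau_i-\eta i$ over $i\in B$. Then
\[
\tau_k-\tau_i\le\eta(k-i)\quad(k_0\le i\le k),\qquad k_1-k\le\frac{\tau_{k_1}-\tau_k}{\eta}\le2\lambda^{1-1/n}.
\]
Define $e_0:=0$ and $e_{l+1}:=e_l+\lfloor\eta e_l\rfloor+1$. Then $e_1=1$ and $e_{l+1}\le(\eta+2)e_l$ for $l\ge1$, whence $e_n\le\lambda^{1-1/n}$. Suppose that $k-e_n\ge k_0$. If $i=k-e_l$ and $h=k-e_{l'}$ with $0\le l<l'\le n$, then
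\[
\tau_k-\tau_i\le\eta e_l<e_{l+1}-e_l\le i-h .
\]
By \eqref{eq:angle}, the $n+1$ vectors $w_{k-e_0},\dots,w_{k-e_n}$ have pairwise negative inner products, contrary to Lemma~\ref{le:obtuse}. Hence $k-k_0+1\le e_n$, and $|B|\le3\lambda^{1-1/n}$.

\emph{Second bound.} Call indices $i_0<\dots<i_m$ of $B$ a \emph{chain of length $m$} if, with $k=i_m$,
\[
\tau_k-\tau_{i_{l+1}}\le(\tau_k-\tau_{i_l})/b,\qquad 0\le l<m .
\]
By \eqref{eq:angle}, any two members $h<i$ of a chain satisfy $\langle w_h,w_i\rangle\le1/b\le\theta^2/2$. Since $2/\theta^2\le b$, Lemma~\ref{le:obtuse} shows that every chain has length at most $\min\{n,b\}-1$. In view of \eqref{eq:tau}, it remains to prove the following claim for all integers $H,m\ge0$, and to use it with $S=B$ and $H=\lceil\log_2\lambda\rceil$.
\begin{quote}
If $S\subset B$ contains no chain of length greater than $m$, and the numbers $\tau_i$, $i\in S$, lie in a half-open interval of length $2^H$, then $|S|\le(1+bH)^m$.
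\end{quote}
We use induction on $H$. If $H=0$, then $|S|\le1$ by \eqref{eq:tau}. If $m=0$, then $|S|\le1$ because any two indices form a chain of length one. Let $H,m\ge1$, let $S$ be non-empty, and put $h:=\min S$. By induction, at most $(1+b(H-1))^m$ indices $i\in S$ have $\tau_i<\tau_h+2^{H-1}$. For the others, $\tau_i\in[\tau_h+2^{H-1},\tau_h+2^H)$. We divide them into $b$ groups by cutting this interval into $b$ half-open intervals of equal length. If $i_0<\dots<i_{m'}=k$ is a chain within one group, then
\[
\tau_k-\tau_{i_0}<2^{H-1}/b\le(\tau_k-\tau_h)/b,
\]
so placing $h$ in front of it gives a longer chain in $S$. Hence $m'\le m-1$, and by induction each group has at most $(1+b(H-1))^{m-1}$ elements. Altogether,
\[
|S|\le(1+b(H-1))^{m-1}\big(1+b(H-1)+b\big)\le(1+bH)^m. \qedhere
\]
\end{proof}

\begin{remark}
The analysis of \cite{FGSS} bounds each step from below by a multiple of the tolerance. That is the information in \eqref{eq:tau}, and it gives only $|B|\le\lambda$. Lemma~\ref{le:count} shows that the steps cannot all stay near this lower bound. A related finite-dimensional effect appears in \cite{BCCP}, where the last iterate under a constant step size is shown to lose no logarithmic factor in fixed dimension.
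\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Convergence analysis}
The following assumptions are in force only where they are cited.
\begin{enumerate}
\item[(A1)] $\sum_{j=1}^\infty a_j=+\infty$ and $\sum_{j=1}^\infty a_j^2<+\infty$.
\item[(A2)] $\Omega^*\ne\varnothing$, the sequences $(\gamma_k)_{k\in\N}$ and $(a_j)_{j\in\N}$ are non-increasing, and $\|s_k\|\le L$ for all $k\in\N$.
\end{enumerate}
Note that (A1) does not involve the tolerances. With Lemma~\ref{le:finite} at hand, convergence follows by the classical argument, see for instance \cite{AIS}.

\begin{theorem}\label{th:conv}
Let $(\gamma_k)_{k\in\N}$ be any sequence of positive numbers, and assume (A1). Then the iterates of Algorithm~\ref{alg} satisfy \eqref{eq:tol} and $\liminf_{k\to\infty}f(x_k)=f^*$. If $\Omega^*\ne\varnothing$, they converge to a solution of problem~\eqref{eq:problem}.
\end{theorem}
\begin{proof}
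By Lemma~\ref{le:finite} every stage is completed. Hence $\sum_k\alpha_k=\sum_ja_j=+\infty$ and $\sum_k\alpha_k^2\le\sum_ja_j^2<+\infty$. If $\liminf_kf(x_k)>f^*$, there are $y\in\cC$ and $\delta>0$ with $f(x_k)\ge f(y)+\delta$ for all large $k$. By \eqref{eq:classic} the iterates are then bounded, and so are the subgradients $s_k$. Adding the inequalities \eqref{eq:classic} gives $\sum_k\alpha_k<+\infty$, a contradiction.

If $\Omega^*\ne\varnothing$, then \eqref{eq:classic} allows us to apply Lemma~\ref{le:fejer} with $S=\Omega^*$ and $\epsilon_k=\alpha_k^2$. The iterates are bounded, so by the first part they have a cluster point in $\Omega^*$. Hence they converge to a point of $\Omega^*$.
\end{proof}

In particular, a constant $L$ as in (A2) exists whenever (A1) holds and $\Omega^*\ne\varnothing$. For the complexity bounds we fix $x^*\in\Omega^*$ and write
\[
A_J:=\sum_{j=1}^Ja_j,\qquad R_J:=\Big(\|x_1-x^*\|^2+\sum_{j=1}^Ja_j^2\Big)^{1/2},\qquad\Delta_N:=\min_{1\le k\le N}f(x_k)-f^* .
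\]
One more lemma converts stages into iterations.

\begin{lemma}\label{le:total}
Assume (A2). Let $0\le K<N$ be integers, and suppose that iteration $N$ belongs to one of the first $J$ stages. If \eqref{eq:far} holds for $K<k\le N$, then
\[
N-K\le\Big(J+\frac{4LA_J}{\varepsilon}\Big)\,M\Big(1+\frac{\varepsilon}{\gamma_N},\kappa\Big).
\]
\end{lemma}
\begin{proof}
Group the iterations $k\in(K,N]$ of stage $j$ by the integer part of $4L(a_j-r_k)/\varepsilon$. There are at most $1+4La_j/\varepsilon$ groups. Each has the form $\{k_0,\dots,k_1\}$, with $\alpha_{k_0}+\dots+\alpha_{k_1-1}=r_{k_0}-r_{k_1}<\varepsilon/(4L)$. Apply Lemma~\ref{le:count} with $\gamma=\gamma_N$ to each group, and add over $j\le J$.
\end{proof}

We come to the main complexity result.

\begin{theorem}\label{th:main}
Assume (A2), and let $N\in\N$. Then
\begin{equation}\label{eq:main1}
\Delta_N\le\frac{LR_N^2}{\sum_{k=1}^N\min\{a_k,\gamma_k/(2L)\}} .
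\end{equation}
Moreover, for every $J\in\N$ and every $\varepsilon\ge LR_J^2/(2A_J)$,
\begin{equation}\label{eq:main2}
N>9J\,M\Big(1+\frac\varepsilon{\gamma_N},\frac{LR_J}{\varepsilon}\Big)\qquad\Longrightarrow\qquad\Delta_N\le\varepsilon .
\end{equation}
\end{theorem}
\begin{proof}
The first $N$ iterations lie in the first $N$ stages. Adding \eqref{eq:classic} with $y=x^*$ therefore gives $2\Delta_N\sum_{k\le N}\alpha_k\le LR_N^2$. By Lemma~\ref{le:classic}, $\sum_{k\le N}\alpha_k$ is at least the sum of $\gamma_k/(2L)$ over the short steps $k\le N$. It is also at least the sum of $a_k$ over the full steps $k\le N$, because such a step completes a stage $j\le k$, whose total length is $a_j\ge a_k$. Adding these two estimates proves \eqref{eq:main1}.

Now suppose that $\Delta_N>\varepsilon$. If the first $J$ stages ended before iteration $N$, adding \eqref{eq:classic} over them would give $2\Delta_NA_J\le LR_J^2$, and hence $\Delta_N\le\varepsilon$. So iteration $N$ belongs to one of the first $J$ stages. By \eqref{eq:classic} we then have $\|x_k-x^*\|\le R_J$ for $k\le N$, and \eqref{eq:far} holds for these $k$ with $\kappa=LR_J/\varepsilon$. The Cauchy--Schwarz inequality gives $4LA_J/\varepsilon\le8A_J^2/R_J^2\le8J$. Lemma~\ref{le:total} with $K=0$ now shows that $N\le9JM(1+\varepsilon/\gamma_N,\kappa)$, which proves \eqref{eq:main2}.
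\end{proof}

\begin{remark}
Take $a_j=\max\{\gamma_j,\gamma_1/(\sqrt j(1+\ln j))\}$. Since $\sum_j1/(j(1+\ln j)^2)\le2$, inequality \eqref{eq:main1} gives
\[
\Delta_N\le\max\{L,2L^2\}\,\frac{\|x_1-x^*\|^2+3\sum_{k=1}^N\gamma_k^2}{\sum_{k=1}^N\gamma_k}.
\]
Thus Theorem~\ref{th:main} contains a bound of the form \eqref{eq:old}, and the gain comes from \eqref{eq:main2}. The number $LR_J^2/(2A_J)$ is the classical guarantee for $J$ steps of lengths $a_j$ with no control on the increase of $f$. Enforcing \eqref{eq:tol} multiplies the number of iterations by at most $9M$. For fixed $J$ and $\varepsilon$ this factor is polylogarithmic in $1/\gamma_N$, uniformly in $n$. The factor that results from \eqref{eq:old} with a small constant tolerance $\gamma$ is of order $\varepsilon/\gamma$.
\end{remark}

We specialize the theorem to polynomially decreasing tolerances.

\begin{theorem}\label{th:rates}
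Let $x^*\in\Omega^*$, $a_j=1/(\sqrt j(1+\ln j))$ and $\gamma_k=\gamma_1k^{-p}$, with $\gamma_1>0$ and $p>1/2$. Then $L:=\sup_k\|s_k\|$ is finite and, for all $N\ge3$,
\[
\Delta_N\le c\,\min\left\{\frac{\ln^2N}{N^{1-p+\frac{2p-1}{n+1}}},\ \ \frac{\ln N}{N^{\frac1{2n}}},\ \ \sqrt{\frac{\ln\ln N}{\ln N}}\,\right\},
\]
where $c$ depends only on $L$, $\|x_1-x^*\|$, $\gamma_1$ and $p$.
\end{theorem}
\begin{proof}
By Theorem~\ref{th:conv}, $L$ is finite. Below, $c$ denotes constants with the stated dependence. Put $\varepsilon:=\Delta_N/2\le L\|x_1-x^*\|$. Each of the three terms is at least a constant times $N^{-1/2}$, so we may assume that $\varepsilon\ge N^{-1/2}$.

Since $R_J^2\le\|x_1-x^*\|^2+2$ and $A_J\ge\sqrt J/(1+\ln J)$, there is $J\le c\,\varepsilon^{-2}\ln^2N$ with $\varepsilon\ge LR_J^2/(2A_J)$. As $\Delta_N>\varepsilon$, implication \eqref{eq:main2} yields $N\le9JM(\lambda,\kappa)$, where
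\[
\lambda\le c\,\varepsilon N^p,\qquad\lceil\log_2\lambda\rceil\le c\ln N,\qquad b=\lceil8\kappa^2\rceil\le c\,\varepsilon^{-2}.
\]
The first term of \eqref{eq:M} gives $\varepsilon^{1+1/n}\le c\,N^{p(1-1/n)-1}\ln^2N$. This proves the first bound, because
\[
\frac{n-p(n-1)}{n+1}=1-p+\frac{2p-1}{n+1}.
\]
The second term of \eqref{eq:M}, with exponent $n-1$, gives $N\le c^n\varepsilon^{-2n}\ln^{n+1}N$, which proves the second bound. For the third we may assume that $\varepsilon^{-2}\le\ln N$. Then $9J$ and $1+b\lceil\log_2\lambda\rceil$ are at most $c\ln^3N$. The second term of \eqref{eq:M}, with exponent $b-1$, now gives $N\le(c\ln^3N)^b$, and therefore $\ln N\le c\,\varepsilon^{-2}\ln\ln N$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Convergence analysis on a compact set}
Here we bound the error of the last iterate, and take the growth of $f$ into account. We work under the following assumption, which implies (A2) for some $L$.
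\begin{enumerate}
\item[(A3)] $\cC$ is compact with diameter $D>0$, $a_j=D/\sqrt j$, and $(\gamma_k)_{k\in\N}$ is non-increasing.
\end{enumerate}

\begin{theorem}\label{th:compact}
Assume (A3). Let $\varepsilon>0$ and $K:=\lceil(2LD/\varepsilon)^2\rceil$. Let $\kappa>0$ be such that $L\dist(x,\Omega^*)\le\kappa(f(x)-f^*)$ for all $x\in\cC$ with $f(x)-f^*\ge\varepsilon$; one can always take $\kappa=LD/\varepsilon$. If $N>9K\,M(1+\varepsilon/\gamma_N,\kappa)$, then
\[
\Delta_N\le\varepsilon\qquad\text{and}\qquad f(x_N)-f^*\le\varepsilon+\sum_{k=K+1}^{N-1}\gamma_k .
\]
\end{theorem}
\begin{proof}
Write $M$ for $M(1+\varepsilon/\gamma_N,\kappa)\ge1$. By \eqref{eq:tol}, it suffices to find $k\in(K,N]$ with $f(x_k)-f^*\le\varepsilon$. Suppose that there is none. We have
\[
\sum_{j=K+1}^{2K}a_j\ge D\sqrt{K/2},\qquad\sum_{j=K+1}^{2K}a_j^2\le D^2,\qquad A_{2K}\le2D\sqrt{2K}.
\]
All iterations of the stages $K+1,\dots,2K$ have index greater than $K$. If they all preceded iteration $N$, adding \eqref{eq:classic} over them would give $2(\varepsilon/L)D\sqrt{K/2}\le2D^2$. This means $K\le2(LD/\varepsilon)^2$, which is false. So iteration $N$ belongs to one of the first $2K$ stages. Using $LD/\varepsilon\le\sqrt K/2$, we obtain from Lemma~\ref{le:total} that $N-K\le(2+4\sqrt2)KM\le8KM$. This contradicts $N>9KM$.
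\end{proof}

For $\gamma_k=1/\sqrt k$, take $\varepsilon=c_0/\sqrt N$ with a large constant $c_0$ and use $M\le4(1+c_0)$. This recovers the rate $\Delta_N=\mathcal O(1/\sqrt N)$ proved in \cite{FGSS} for compact sets. For summable tolerances we have the following result.

\begin{theorem}
Assume (A3), and let $\gamma_k=\gamma_1k^{-p}$ with $p\ge3/2$. Then
\[
f(x_N)-f^*=\mathcal O\left(\Big(\frac{\ln^{n-1}N}{N}\Big)^{\nu}\right)
\]
with $\nu=1/(2n)$. One can take $\nu=1/(n+1)$ if $f$ is strongly convex. One can take $\nu=1/2$ if $f(x)-f^*\ge\mu\dist(x,\Omega^*)$ on $\cC$ for some $\mu>0$.
\end{theorem}
\begin{proof}
If $f$ is $\sigma$-strongly convex, then $f(x)-f^*\ge(\sigma/2)\dist(x,\Omega^*)^2$ on $\cC$. In the three cases, Theorem~\ref{th:compact} therefore applies with $\kappa=LD/\varepsilon$, $\kappa=L\sqrt{2/(\sigma\varepsilon)}$ and $\kappa=L/\mu$, respectively. In each case the second term of \eqref{eq:M} gives $9KM\le c\,\varepsilon^{-1/\nu}\ln^{n-1}N$ for $\varepsilon\le1$ and $N\ge3$, with $c$ independent of $\varepsilon$ and $N$. For large $N$ we may thus take $\varepsilon=(2cN^{-1}\ln^{n-1}N)^\nu$. Finally, $\sum_{k>K}\gamma_k\le2\gamma_1/\sqrt K=\mathcal O(\varepsilon)$.
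\end{proof}

The last case includes the minimization of a maximum of finitely many affine functions over a polytope \cite{BF}. For these problems the rate $N^{-1/2}$ is kept, up to logarithms, with an arbitrarily small total increase of the objective.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{An illustrative example}\label{sec:example}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
A narrow valley shows what no choice of step sizes can achieve. Asl and Overton \cite{AO} used similar functions to exhibit failures of the Armijo--Wolfe line search. For $0<\delta\le1/2$ let
\[
f(u,v)=\delta|u|+|v|,\qquad\cC=\R^2,\qquad x_1=(1,0).
\]
The solution is the origin, and all subgradients have norm at most $\sqrt2$. Consider any sequence $x_{k+1}=x_k-t_ks_k$ with $t_k\ge0$, and write $x_k=(u_k,v_k)$. While $u_k>0$, let the subgradient be $s_k=(\delta,1)$ if $v_k\ge0$ and $s_k=(\delta,-1)$ otherwise.

\begin{proposition}
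Let $N\in\N$, $\gamma_k\ge0$ and $G\ge\sum_{k<N}\gamma_k$.
\begin{itemize}
\item[(i)] If \eqref{eq:armijo} holds for all $k$ with some $\rho\in(0,1)$, and $\delta=\rho/(2+2G)$, then $\Delta_N>\rho/(4+4G)$.
\item[(ii)] If \eqref{eq:tol} holds and $\Delta_N\le\delta/2$, then $G>0$ and $N\ge\dfrac1{3\delta^2}\ln\dfrac{\delta}{2G}$.
\end{itemize}
\end{proposition}
\begin{proof}
Suppose that $\Delta_N\le\delta/2$. Then there is a first index $m\le N$ with $u_m\le1/2$. Put $S_k:=t_1+\dots+t_{k-1}$. We have $u_k=1-\delta S_k$ for $k\le m$, and so $S_m\ge1/(2\delta)$.

In case (i), adding \eqref{eq:armijo} over $k<m$ and using $\|s_k\|\ge1$ gives $\rho S_m\le\delta+G<1+G=\rho/(2\delta)$. This is a contradiction, so $\Delta_N>\delta/2$.

In case (ii), $f(x_k)\le\delta+G$ implies $|v_k|\le Y_k:=G+\delta^2S_k$ for $k\le m$. For $k<m$ we have $t_k=|v_{k+1}-v_k|$, and hence $Y_{k+1}-Y_k\le\delta^2(Y_k+Y_{k+1})$. It follows that
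\[
Y_{k+1}\le\frac{1+\delta^2}{1-\delta^2}\,Y_k\le e^{3\delta^2}Y_k .
\]
Since $Y_1=G$ and $Y_m\ge\delta/2$, we conclude that $\delta/2\le e^{3\delta^2N}G$.
\end{proof}

By (i), the order of \eqref{eq:old} for square-summable tolerances cannot be improved under the test \eqref{eq:armijo}. For summable tolerances, the choice $G=\sum_k\gamma_k$ gives one function on which every rule satisfying that test fails to approach the solution. By (ii), Theorem~\ref{th:conv} has no analogue for $\gamma_k\equiv0$, and the number of iterations must grow at least logarithmically as the total tolerance tends to zero.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}\label{sec:concl}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
The projected subgradient method cannot be made monotone by the choice of step sizes alone, but any positive tolerances suffice for convergence. The two-sided line search keeps a bound of the form proved in \cite{FGSS}, and gives a strictly better exponent for $\gamma_k=k^{-p}$ with every $p>1/2$. The gain in the exponent decreases with the dimension, and our upper and lower bounds do not match. In particular, we do not know whether some step size rule achieves, with summable tolerances, a polynomial rate whose exponent is independent of $n$. The method has not been tested numerically.

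\end{document}
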